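# Beta-hypergeometric continued fractions on symmetric cones: five parameters and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random continued fractions on an irreducible symmetric cone whose partial numerators are independent, with absolutely continuous beta distributions of the second kind $\beta^{(2)}_{b_n,a_n}$. For real symmetric matrices, Hassairi, Masmoudi and Regaig treated a three-parameter family of period two. We compute the law, on every such cone, for two families. The first has five parameters, contains theirs, and extends the real family of Letac and Piccioni. The second has arbitrary period and gives beta densities multiplied by polynomials. We then prove a converse for periodic parameters. In rank at least two, the $n$-th tail has a generalized hypergeometric density with respect to $\beta^{(1)}_{a_n,b_n}$ for every $n$ if and only if the parameters belong to the first family or satisfy $b_n=a_{n+1}+a_{n+2}$. In rank one, a single tail has such a density if and only if the parameters belong to one of the two families.

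*Keywords:* beta-hypergeometric distribution, random continued fraction, symmetric cone, generalized power, Petersen graph.

## 1. Introduction

For $a,b>0$, let $\beta^{(1)}_{a,b}$ and $\beta^{(2)}_{b,a}$ be the laws with densities proportional to $x^{a-1}(1-x)^{b-1}$ on $(0,1)$ and to $w^{b-1}(1+w)^{-a-b}$ on $(0,\infty)$. Take independent variables $W_n\sim\beta^{(2)}_{b_n,a_n}$, $n\ge1$, and form
$$X_n=\cfrac{1}{1+\cfrac{W_n}{1+\cfrac{W_{n+1}}{1+\cdots}}}.\tag{1.1}$$
Write $\mu_n$ for the law of $X_n$. Chamayou and Letac [4] found cases in which $\mu_n$ is a beta law. Asci, Letac and Piccioni [2] showed that if $b_n=b$ and $(a_n)=(a,a',a,a',\dots)$, then
$$\mu_1(dx)\propto{}_2F_1(a,b;a+a';x)\,\beta^{(1)}_{a,b}(dx).\tag{1.2}$$
Using Thomae's formula, Letac and Piccioni [10] enlarged this to a five-parameter family of real continued fractions, indexed by paths in certain graphs. Hassairi, Masmoudi and Regaig [8] took the three-parameter result (1.2) to real symmetric matrices. Remark 3.1 below discusses the inversion used there.

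We work on an arbitrary irreducible symmetric cone of rank $r$, and ask for all the periodic parameters that lead to a hypergeometric law. Two conditions appear.

**(A)** There is a real number $a_0$ such that, for all $n\geq1$,
$$a_{n-1}+a_n+b_n=a_{n+1}+a_{n+2}+b_{n+1},\qquad a_{n+2}+a_{n+3}\in\{a_{n-1}+a_n,\ a_n+b_n\}.$$

**(B)** There is an integer $L\ge0$ such that $b_n=a_{n+1}+a_{n+2}+L$ for all $n\ge1$.

The parameters are always taken in the range where the beta laws have densities. The law $\mu_n$ then has a density $g_n$ with respect to $\beta^{(1)}_{a_n,b_n}$. We call $g_n$ *hypergeometric* if it is proportional to a series ${}_IF_J$, of any order, with complex scalar parameters. Our results are the following.

* The five-parameter identity of [10] holds on every irreducible symmetric cone. Under (A), $g_n\propto{}_2F_1(a_{n+2},b_{n+1};a_{n-1}+a_n;\cdot)$ (Theorems 3.1 and 3.2).
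* Under (B), with parameters in a compact part of their range, $\mu_n$ is $\beta^{(1)}_{a_n,a_{n+1}}$ multiplied by a polynomial, computed from explicit finite matrices (Theorem 3.3). For each period $N$ and each $L$, this family has $N$ free real parameters.
* For periodic parameters and $r\ge2$, all the $g_n$ are hypergeometric if and only if (A) holds, or (B) holds with $L=0$ (Theorem 3.4).
* For periodic parameters and $r=1$, the single density $g_1$ is hypergeometric if and only if (A) or (B) holds (Theorem 3.5).

In particular, the equality $b_1=b_2$ assumed in [2] and [8] is necessary for both densities to be hypergeometric in period two. For $r=1$, Theorems 3.1 and 3.2 are due to Letac and Piccioni. To our knowledge, the converse and the family (B) with $L\ge1$ and general period are new even on the real line.

Section 2 constructs the continued fraction and defines the five-parameter distribution. Section 3 contains the main theorems and their proofs.

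## 2. Beta-hypergeometric distributions on a symmetric cone

We follow the terminology of [5]. Let $V$ be a simple Euclidean Jordan algebra with rank $r$, Peirce constant $d$, unit $e$, determinant $\Delta$, quadratic representation $P$ and cone $\Omega$. Put
$$\delta=d/2,\qquad \kappa=(r-1)\delta,\qquad \rho=\kappa+1,\qquad \mathcal D=\Omega\cap(e-\Omega).$$
Let $G$ be the identity component of the automorphism group of $\Omega$, and $K$ the stabilizer of $e$. For $y\in\Omega$, let $\pi(y)$ be the element of the triangular group with $\pi(y)e=y$. For real symmetric matrices, $d=1$, $P(x)y=xyx$, and $\pi(y)x=txt^*$, where $y=tt^*$ is the Cholesky factorization.

Partitions $m=(m_1\ge\dots\ge m_r\ge0)$ index the generalized powers $\Delta_m=\Delta_1^{m_1-m_2}\cdots\Delta_r^{m_r}$, where the $\Delta_i$ are the principal minors. They also index the spherical polynomials $\phi_m(x)=\int_K\Delta_m(kx)\,dk$. We identify scalars with constant vectors, and set
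$$\Gamma_\Omega(s)=(2\pi)^{r\kappa/2}\prod_{i=1}^r\Gamma(s_i-(i-1)\delta),\quad B_\Omega(s,t)=\frac{\Gamma_\Omega(s)\Gamma_\Omega(t)}{\Gamma_\Omega(s+t)},\quad (\alpha)_m=\prod_{i=1}^r(\alpha-(i-1)\delta)_{m_i}.$$
Let $Z_m=d_m\phi_m/(\rho)_m$, where $d_m$ is the dimension of the $G$-module generated by $\Delta_m$. When no denominator vanishes,
$${}_IF_J(\alpha_1,\dots,\alpha_I;\beta_1,\dots,\beta_J;x)=\sum_m\frac{(\alpha_1)_m\cdots(\alpha_I)_m}{(\beta_1)_m\cdots(\beta_J)_m}Z_m(x).$$
For $a,b>\kappa$, the two beta laws are
$$\beta^{(1)}_{a,b}(dx)=\frac{\Delta(x)^{a-\rho}\Delta(e-x)^{b-\rho}}{B_\Omega(a,b)}\mathbf 1_{\mathcal D}(x)\,dx,\qquad \beta^{(2)}_{b,a}(dw)=\frac{\Delta(w)^{b-\rho}\Delta(e+w)^{-a-b}}{B_\Omega(a,b)}\mathbf 1_\Omega(w)\,dw.$$

We use the following standard facts from [5]. For $g\in G$, one has $\Delta(gx)=\Delta(ge)\Delta(x)$ and $\det g=\Delta(ge)^\rho$. Inversion has Jacobian $\Delta(x)^{-2\rho}$. Elements with equal eigenvalues are $K$-conjugate, and this applies to $P(x^{1/2})y$ and $P(y^{1/2})x$ for $x,y\in\overline\Omega$. If $s_i,t_i>(i-1)\delta$ for all $i$, then
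$$\int_{0<y<x}\Delta_{s-\rho}(y)\Delta_{t-\rho}(x-y)\,dy=B_\Omega(s,t)\,\Delta_{s+t-\rho}(x).\tag{2.1}$$
Moreover,
$$\Delta(e-x)^{-\alpha}=\sum_m(\alpha)_mZ_m(x),\qquad \int_K\phi_m(gky)\,dk=\phi_m(ge)\phi_m(y),\tag{2.2}$$
where the series converges for spectral norm $|x|<1$.

As a function of the eigenvalues, $\phi_m$ is a Jack polynomial. Its expansion in monomial symmetric functions contains the one indexed by $m$, and otherwise only those indexed by partitions dominated by $m$ [11, VI.10]. We call this property *triangularity*. Throughout, $\mathbb N=\{0,1,\dots\}$.

For $y\in\Omega$ and $W\sim\beta^{(2)}_{b,a}$, let $T_{a,b}(y,\cdot)$ be the law of $(e+\pi(y)W)^{-1}$. Since $W$ is $K$-invariant, replacing $\pi(y)$ by $P(y^{1/2})$ does not change this kernel.

**Proposition 2.1.** *For $a,b>\kappa$,*
$$T_{a,b}(y,dx)=\Delta(y)^a\,\Delta\big(e-P(x^{1/2})(e-y)\big)^{-a-b}\,\beta^{(1)}_{a,b}(dx).\tag{2.3}$$
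*If $\nu$ is a $K$-invariant probability on $\mathcal D$, then $\nu T_{a,b}=g\,\beta^{(1)}_{a,b}$, where*
$$g=\sum_m(a+b)_m\,M(m)\,Z_m,\qquad M(m)=\int\Delta(y)^a\Delta_m(e-y)\,\nu(dy).\tag{2.4}$$

**Proof.** The density of $\pi(y)W$ at $z$ is $\Delta(y)^a\Delta(z)^{b-\rho}\Delta(y+z)^{-a-b}/B_\Omega(a,b)$. Substitute $z=x^{-1}-e$. Then $dz=\Delta(x)^{-2\rho}dx$ and
$$\Delta(z)=\frac{\Delta(e-x)}{\Delta(x)},\qquad \Delta(y+z)=\frac{\Delta(e-P(x^{1/2})(e-y))}{\Delta(x)}.$$
This gives (2.3). To obtain (2.4), expand by the first formula of (2.2), whose terms are nonnegative here, and integrate with the second. $\square$

We next define (1.1) on the cone. Convergence criteria for continued fractions on cones are given in [3] and [7]. In our situation Doeblin's method gives a short direct proof. Write $T_n=T_{a_n,b_n}$ and
$$F_n(x)=\big(e+P(W_n^{1/2})x\big)^{-1},$$
where the $W_n\sim\beta^{(2)}_{b_n,a_n}$ are independent.

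**Proposition 2.2.** *Suppose that all $a_n,b_n$ lie in a compact subset of $(\kappa,\infty)$. Then $X_n=\lim_{k\to\infty}F_n\circ\cdots\circ F_k(e)$ exists almost surely. Its law $\mu_n$ is $K$-invariant and carried by $\mathcal D$. For any probabilities $\nu_k$ on $\Omega$, the measures $\nu_kT_k\cdots T_n$ converge to $\mu_n$ in total variation. In particular, $(\mu_n)$ is the only sequence of probabilities on $\Omega$ with $\mu_n=\mu_{n+1}T_n$ for all $n$.*

**Proof.** Let $0<y\le e$. By (2.3), $T_n(y,\cdot)\ge\Delta(y)^{a_n}\beta^{(1)}_{a_n,b_n}$. Also, for $w\in\Omega$,
$$\Delta(e+P(y^{1/2})w)=\Delta(e+P(w^{1/2})y)\le\Delta(e+w).$$
Therefore
$$T_{n+1}T_n(y,\cdot)\ge\varepsilon\,\beta^{(1)}_{a_n,b_n},\qquad \varepsilon=\inf_nE\big[\Delta(e+W_{n+1})^{-a_n}\big]>0.$$
So $T_{n+1}T_n$ contracts, by the factor $1-\varepsilon$, the total variation norm of signed measures of mass zero on $\mathcal D$. Every $T_k$ produces measures on $\mathcal D$. It follows that $\nu_kT_k\cdots T_n$ converges to a limit $\mu_n$ that does not depend on $(\nu_k)$. The recursion, its uniqueness and the $K$-invariance follow.

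If $Y$ and $W$ are independent and $K$-invariant, then $P(W^{1/2})Y$ and $P(Y^{1/2})W$ are $K$-invariant and have the same eigenvalues. They are therefore equal in law. Hence $S_k=F_n\circ\cdots\circ F_k(e)$ has law $T_k\cdots T_n(e,\cdot)$.

The maps $F_j$ reverse the order and take values between $0$ and $e$. So the even and odd subsequences of $(S_k)$ are monotone, with limits $X^-\le X^+$. Both limits have law $\mu_n$. Thus $E\,\mathrm{tr}(X^+-X^-)=0$, and they coincide almost surely. $\square$

The next integral takes the place of Thomae's formula. It is classical for $r=1$. For real matrices it is closely related to the known ${}_2F_1$ density of a product of two independent beta matrices (see [6]). We prove it in the range that we need.

**Proposition 2.3.** *Let $b>\kappa$, and let $p,q,c\in\mathbb C$ satisfy $\operatorname{Re}c>\kappa$ and $\operatorname{Re}(b+c-p-q)>\kappa$. Then ${}_2F_1(p,q;c;\cdot)$ is $\beta^{(1)}_{a,b}$-integrable for every $a>\kappa$. For every partition $m$,*
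$$\int_{\mathcal D}\Delta(y)^{c-\rho}\Delta_{b+m-\rho}(e-y)\,{}_2F_1(p,q;c;y)\,dy=\frac{\Gamma_\Omega(c)\,\Gamma_\Omega(b+m)\,\Gamma_\Omega(b+c-p-q+m)}{\Gamma_\Omega(b+c-p+m)\,\Gamma_\Omega(b+c-q+m)}.\tag{2.5}$$

**Proof.** For a partition $k$, put $w_\alpha(k)=\prod_ik_i!\,(1+k_i)^{\alpha-1-(i-1)\delta}$. Stirling's formula gives $|(\alpha)_k|\le Cw_{\operatorname{Re}\alpha}(k)$, and a reverse bound when $\operatorname{Re}\alpha>\kappa$. Both bounds are locally uniform in $\alpha$. By (2.1), the $k$-th term of the series has $L^1(\beta^{(1)}_{a,b})$-norm
$$\left|\frac{(p)_k(q)_k}{(c)_k}\right|\frac{(a)_k}{(a+b)_k}Z_k(e)\le C\,w_{-\lambda}(k)Z_k(e),\qquad\lambda=\operatorname{Re}(b+c-p-q).$$
For the special parameters $p=q=c=a$, $b=a+\lambda$, the two sides are comparable, and by (2.2) the left sides sum to $B_\Omega(a,\lambda)/B_\Omega(a,a+\lambda)$. Hence $\sum_kw_{-\lambda}(k)Z_k(e)<\infty$ whenever $\lambda>\kappa$. This proves integrability. Since $0<\Delta_m(e-y)\le1$, it also shows that the left side of (2.5) is holomorphic in $(p,q,c)$ on the stated convex domain.

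It is thus enough to treat real parameters with $p>\kappa$ and $c-p>\kappa$. Averaging (2.1) over $K$ and summing with (2.2) gives Euler's integral
$$\Delta(y)^{c-\rho}\,{}_2F_1(p,q;c;y)=\frac1{B_\Omega(p,c-p)}\int_{0<t<y}\Delta(t)^{p-\rho}\Delta(y-t)^{c-p-\rho}\Delta(e-t)^{-q}\,dt.$$
Insert this in (2.5). By (2.1), the integral over $t<y<e$ equals $B_\Omega(c-p,b+m)\Delta_{b+c-p+m-\rho}(e-t)$. The remaining integral in $t$ equals $B_\Omega(p,b+c-p-q+m)$. Multiplying the constants gives (2.5). $\square$

**Definition 2.1.** Real parameters $(a,b;p,q;c)$ are *admissible* if $a$, $b$, $c$ and $b+c-p-q$ exceed $\kappa$, and ${}_2F_1(p,q;c;\cdot)\ge0$ on $\mathcal D$. The last condition holds whenever $p,q\ge\kappa$. The *beta-hypergeometric distribution* $\mathrm{BH}(a,b;p,q;c)$ is the probability proportional to ${}_2F_1(p,q;c;x)\,\beta^{(1)}_{a,b}(dx)$.

The distribution $\mu_{a,a',b}$ of [8] is $\mathrm{BH}(a,b;a,b;a+a')$.

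## 3. Characterizations of the hypergeometric continued fractions

We begin with one step of the fraction.

**Theorem 3.1.** *Let $(a,b;p,q;c)$ be admissible, and suppose that $a'=c-a$ and $b'=a+b-p$ exceed $\kappa$. If $X\sim\mathrm{BH}(a,b;p,q;c)$ and $W\sim\beta^{(2)}_{b',a'}$ are independent, then*
$$(e+\pi(X)W)^{-1}\sim\mathrm{BH}(a',b';\,b+c-p-q,\,b;\,b+c-q).$$

**Proof.** Apply (2.5) with $m=0$ and with $b+t$ in place of $b$, where $t\ge0$. The left side is positive, so $1/\Gamma(b+c-q+t-\kappa)\neq0$ for all $t\ge0$. Hence $b+c-q>\kappa$. The new upper parameters exceed $\kappa$, and
$$b'+(b+c-q)-(b+c-p-q)-b=a>\kappa.$$
So the new parameters are admissible. Since $a+a'=c$, formula (2.5) gives
$$E\big[\Delta(X)^{a'}\Delta_m(e-X)\big]\propto\frac{(b)_m(b+c-p-q)_m}{(b+c-p)_m(b+c-q)_m}.$$
In (2.4), the factor $(a'+b')_m=(b+c-p)_m$ cancels the first denominator. $\square$

**Remark 3.1.** For real symmetric matrices, the choice $(p,q,c)=(a,b,a+a')$ gives Theorem 3.1 of [8], with one necessary adjustment. That theorem inverts $y=e+\pi(X)W=tt^*$ by the Cholesky quotient $\pi(y)^{-1}e=(t^*t)^{-1}$. This matrix has the same eigenvalues as $y^{-1}$. However, its $(1,1)$ entry is $1/y_{11}$, which for $r\ge2$ is almost surely smaller than $(y^{-1})_{11}$. The two matrices therefore have different laws. With the Cholesky quotient the identity holds for the eigenvalues, while the identity between matrix laws requires the true inverse.

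From now on we write
$$s_n=a_n+b_n,\qquad c_n=a_{n-1}+a_n,\qquad \sigma_n=a_n+a_{n+1}+b_{n+1}.$$
By Propositions 2.1 and 2.2, $\mu_n=g_n\beta^{(1)}_{a_n,b_n}$ with
$$g_n=\sum_m(s_n)_mM_n(m)Z_m,\qquad M_n(m)=E\big[\Delta(X_{n+1})^{a_n}\Delta_m(e-X_{n+1})\big]>0.\tag{3.1}$$
Periodic sequences are extended to all $n\in\mathbb Z$.

The vertices of the Petersen graph are the two-element subsets $ij$ of $\{1,\dots,5\}$, and two vertices are adjacent when they are disjoint. For $\theta\in\mathbb R^5$, put $\theta(ij)=\theta_i+\theta_j$. Given a walk $(v_n)_{n\ge0}$ without backtracking, let $v_n^*$ be the neighbour of $v_n$ other than $v_{n-1}$ and $v_{n+1}$. The first part of the next theorem rewords the $\theta$-parametrization of [10].

**Theorem 3.2.** *Let $a_n,b_n>\kappa$ for $n\ge1$.*

1. *Condition (A) holds if and only if $a_n=\theta(v_n)$ and $b_n=\theta(v_n^*)$ for some $\theta\in\mathbb R^5$ and some walk without backtracking.*
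2. *In that case the continued fraction converges almost surely, and*
$$\mu_n=\mathrm{BH}(a_n,b_n;\,a_{n+2},b_{n+1};\,a_{n-1}+a_n).\tag{3.2}$$
*If moreover the parameters have period $N$, then $\mu_1$ is the only probability on $\Omega$ invariant under $T_N\cdots T_1$.*

**Proof.** 1. After a permutation of $\{1,\dots,5\}$, four consecutive vertices $v_{n-1},\dots,v_{n+2}$ are $35,12,34,15$. Then $v_n^*=45$ and $v_{n+1}^*=25$, and the first relation of (A) is an identity in $\theta$. The next vertex is $23$ or $24$. These two choices give exactly the two alternatives in the second relation.

Conversely, the map $\theta\mapsto(\theta(35),\theta(12),\theta(34),\theta(15),\theta(45))$ is bijective, so $\theta$ can be fitted to $(a_0,a_1,a_2,a_3,b_1)$. For $n=1,2,\dots$ in turn, the first relation forces $b_{n+1}=\theta(v^*_{n+1})$, and the second selects $v_{n+3}$.

2. The parameters take at most ten values, so Proposition 2.2 applies. The first relation of (A), used at $n$ and $n+1$, gives
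$$(a_{n+2}+a_{n+3})+(a_{n+2}+b_{n+2})=c_n+s_n.$$
By the second relation, we can write $\{a_{n+3},b_{n+2}\}=\{p,q\}$ with $a_{n+2}+p=c_n$ and $a_{n+2}+q=s_n$. In particular $c_n>\kappa$. Also $b_n+c_n-a_{n+2}-b_{n+1}=a_{n+1}>\kappa$. So the right side of (3.2) is well defined; call it $\nu_n$.

Apply Theorem 3.1 to $\nu_{n+1}=\mathrm{BH}(a_{n+1},b_{n+1};p,q;c_{n+1})$. In the notation of that theorem,
$$b+c-p-q=a_{n+2},\qquad a'=a_n,\qquad a'+b'=a_{n+2}+q=s_n,\qquad b+c-q=a_{n+2}+p=c_n.$$
Thus $\nu_{n+1}T_n=\nu_n$. Both assertions now follow from the uniqueness in Proposition 2.2. $\square$

The case of [2] and [8] is the hexagon $14,25,34,15,24,35$ with $\theta_1=\theta_2=\theta_3=b/2$. For another example, (A) holds for any $5$-periodic sequence $(a_n)$ with $b_n=a_{n+2}+a_{n+3}-a_n$. Nonperiodic walks are allowed as well.

We turn to (B). Let $\Lambda$ be the finite set of partitions $k$ with $k_1\le L$, and put $\hat k=(L-k_r,\dots,L-k_1)$. By triangularity, the $\phi_k$ with $k\in\Lambda$ form a basis of the symmetric polynomials of degree at most $L$ in each eigenvalue. The generalized binomial coefficients are thus defined by $\phi_k(e+x)=\sum_{j\in\Lambda}\binom kj\phi_j(x)$, and
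$$R_k(x)=\Delta(e-x)^L\,\phi_k\big(x(e-x)^{-1}\big)$$
is a polynomial. With $(\alpha)_L$ referring to the partition $(L,\dots,L)$, define
$$\nu_{n,k}=\frac{(c_{n+1})_L}{(a_n)_k(a_{n+1})_{\hat k}}\,R_k\,\beta^{(1)}_{a_n,a_{n+1}},\qquad Q_n(k,j)=\binom{\hat k}{j}\frac{(c_{n+1})_k\,(a_n)_j\,(a_{n+1})_{\hat j}}{(a_{n+1})_k\,(c_{n+1})_L}.$$

**Theorem 3.3.** *Assume (B), with the $a_n$ in a compact subset of $(\kappa,\infty)$. Then*
$$\mu_n=\sum_{k\in\Lambda}\omega_n(k)\,\nu_{n,k},$$
*where $\omega_n$ is the common limit of the rows of $Q_l\cdots Q_n$ as $l\to\infty$. For period $N$, $\omega_n$ is the unique row vector with sum one fixed by $Q_{n+N-1}\cdots Q_n$. For $L=0$, $\mu_n=\beta^{(1)}_{a_n,a_{n+1}}$.*

**Proof.** We use two formulas from [5, Chapter VII], valid for $u\in\Omega$ and $\alpha>\kappa$:
$$\Delta(u)^L\phi_k(u^{-1})=\phi_{\hat k}(u),\qquad \int_\Omega e^{-\langle\xi,u\rangle}\Delta(\xi)^{\alpha-\rho}\phi_k(\xi)\,d\xi=\Gamma_\Omega(\alpha+k)\Delta(u)^{-\alpha}\phi_k(u^{-1}).$$
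Writing the power of $\Delta(e+\xi)$ as a Laplace transform, we deduce for $\alpha,\alpha'>\kappa$ that
$$\int_\Omega\frac{\Delta(\xi)^{\alpha-\rho}\phi_k(\xi)}{\Delta(e+\xi)^{\alpha+\alpha'+L}}\,d\xi=\frac{\Gamma_\Omega(\alpha+k)\Gamma_\Omega(\alpha'+\hat k)}{\Gamma_\Omega(\alpha+\alpha'+L)}.$$
The integrand is the density of the image of $B_\Omega(\alpha,\alpha')R_k\beta^{(1)}_{\alpha,\alpha'}$ under $y\mapsto\xi=y(e-y)^{-1}$. Hence each $\nu_{n,k}$ is a probability.

In the same variable, $\Delta(e-P(x^{1/2})(e-y))=\Delta(e-x+\xi)/\Delta(e+\xi)$. When (2.3) is integrated against $\nu_{n+1,k}$, the powers of $\Delta(e+\xi)$ cancel because of (B). So the density of $\nu_{n+1,k}T_n$ with respect to $\beta^{(1)}_{a_n,b_n}$ is proportional to
$$\int_\Omega\frac{\Delta(\xi)^{a_n+a_{n+1}-\rho}\,\phi_k(\xi)}{\Delta(e-x+\xi)^{a_n+b_n}}\,d\xi\ \propto\ \Delta(e-x)^{a_{n+1}-b_n}\phi_k(e-x).$$
The last step uses the substitution $\xi=P((e-x)^{1/2})\xi'$ and (2.2). Next,
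$$\phi_k(e-x)=\Delta(e-x)^L\phi_{\hat k}\big(e+x(e-x)^{-1}\big)=\sum_j\binom{\hat k}jR_j(x).$$
Normalizing with (2.1), we get
$$\nu_{n+1,k}T_n=\frac{(c_{n+1})_k}{(a_{n+1})_k}\,\phi_k(e-x)\,\beta^{(1)}_{a_n,a_{n+1}}(dx)=\sum_jQ_n(k,j)\,\nu_{n,j}.$$
For fixed $n$, the $\nu_{n,j}$ are linearly independent and span a finite-dimensional, hence closed, space. The formula for $\mu_n$ follows from Proposition 2.2. The fixed vector is unique by the contraction established in the proof of that proposition. $\square$

We now come to the converse, first in rank at least two.

**Theorem 3.4.** *Let $r\ge2$, and let $a_n,b_n>\kappa$ be periodic. Then all the $g_n$ are hypergeometric if and only if either (A) holds, or $b_n=a_{n+1}+a_{n+2}$ for all $n$.*

The proof rests on two propositions. The first reduces a series of arbitrary order to a Gauss series. Call a positive function of $m$ *multiplicative* if it is a product of functions of the separate coordinates $m_i$.

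**Proposition 3.1.** *Let $r\ge2$ and $b,c>\kappa$. Let $Y$ have a law proportional to $g\,\beta^{(1)}_{c,b}$, where $g=\sum_m\gamma_mZ_m$ has positive coefficients and converges for $|x|<1$. If both $\gamma_m$ and $E\Delta_m(e-Y)$ are multiplicative, then there are $p,q\in\mathbb C$ such that*
$$\gamma_{(j+1)}=\frac{(j+p)(j+q)}{j+c}\,\gamma_{(j)}\qquad(j\in\mathbb N),$$
*where $(j)=(j,0,\dots,0)$.*

**Proof.** Let $e_r$ be the last idempotent of the Jordan frame, and write the corresponding Peirce decomposition as $y=y'+\zeta+\tau e_r$. Here $y'$ lies in the subalgebra $V'$ of rank $r-1$, whose objects we mark with primes, and $\zeta$ lies in a space of dimension $2\kappa$.

For $u\in V'$, put $u[\zeta]=\langle P(\zeta)u,e_r\rangle$. For matrices this is $\zeta^*u\zeta$, with $\zeta$ viewed as a column. It is a positive definite quadratic form in $\zeta$ when $u\in\Omega'$. Schur's formula reads
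$$\Delta(y)=\Delta'(y')\big(\tau-y'^{-1}[\zeta]\big),$$
and $y\in\Omega$ exactly when $y'\in\Omega'$ and $\tau>y'^{-1}[\zeta]$ (see [12]). Put $\eta=\tau+(e'-y')^{-1}[\zeta]$. Then
$$\Delta_m(e-y)=\Delta_{m'}(e'-y')(1-\eta)^{m_r},\qquad m'=(m_1,\dots,m_{r-1}).$$

*Step 1: $Y'$ and $\eta=\eta(Y)$ are independent.* Fix $j\in\mathbb N$, and compare the moments of indices $(m'+j,j)$ and $(m'+j,0)$. Multiplicativity gives a constant $\lambda_j$ such that, for all partitions $m'$,
$$E\Big[\Delta_{m'}(e'-Y')\,\Delta'(e'-Y')^j\,\big((1-\eta)^j-\lambda_j\big)\Big]=0.$$
The connected group $K'$ is generated by exponentials of inner derivations, so its elements extend to elements of $K$ fixing $e_r$. Hence the signed measure
$$A\longmapsto E\Big[\mathbf 1_A(e'-Y')\,\Delta'(e'-Y')^j\big((1-\eta)^j-\lambda_j\big)\Big]$$
is $K'$-invariant. It has compact support and annihilates all spherical polynomials, so it vanishes. Thus $E[(1-\eta)^j\mid Y']=\lambda_j$ for every $j$, which proves independence.

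*Step 2: a differential relation.* The change of variable $\tau\mapsto\eta$ has Jacobian one. With $u=y'^{-1}+(e'-y')^{-1}$, the domain $\mathcal D$ is described by $0<y'<e'$ and $u[\zeta]<\eta<1$, and $\Delta(y)=\Delta'(y')(\eta-u[\zeta])$. The density of $(Y',\eta)$ therefore has the form
$$\psi(y')\,\eta^{c-1}(1-\eta)^{b-\rho}\,\bar g(y',\eta),$$
where $\psi>0$ and $\bar g$ is the mean of $g(y)$ when $\zeta$ has density proportional to $(\eta-u[\zeta])_+^{c-\rho}$. The function $\bar g$ is continuous and positive. By Step 1, it is a function of $y'$ times a function of $\eta$.

Under this law of $\zeta$, the variable $S=u[\zeta]/\eta$ has the real beta law with parameters $(\kappa,c-\kappa)$, so $ES=\kappa/c$. Take $y'=\epsilon e'$. Then $e'[\zeta]=\epsilon(1-\epsilon)\eta S$ and $\tau=\eta-\epsilon\eta S$. By Schur's formula, the eigenvalues of $y$ are $\epsilon$, repeated $r-2$ times, and the two roots of
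$$z^2-(\eta+\epsilon-\epsilon\eta S)z+\epsilon\eta(1-S).$$
For fixed $\eta$, these roots are $\eta+\epsilon(1-\eta)S+O(\epsilon^2)$ and $\epsilon(1-S)+O(\epsilon^2)$, uniformly in $S$.

Regard $g$ as a symmetric analytic function of the eigenvalues. Put $f(\eta)=g(\eta,0,\dots,0)$ and $f_2(\eta)=\partial_2g(\eta,0,\dots,0)$. Since $\kappa=(r-1)\delta$,
$$\bar g(\epsilon e',\eta)=f(\eta)+\epsilon\,\frac{r-1}{c}\Big(\delta(1-\eta)f'(\eta)+(c-\delta)f_2(\eta)\Big)+O(\epsilon^2).$$
Letting $\epsilon\to0$ shows that the factor of $\bar g$ depending on $\eta$ is proportional to $f$. The term of order $\epsilon$ is then also proportional to $f$. So, for a constant $C$,
$$\delta(1-\eta)f'+(c-\delta)f_2=Cf.\tag{3.3}$$

*Step 3: the coefficients.* By triangularity, $x_1^j$ occurs only in $Z_{(j)}$, and $x_1^jx_2$ only in $Z_{(j+1)}$ and, for $j\ge1$, in $Z_{(j,1)}$. The coefficients are found from the expansion (2.2) of $\prod_i(1-x_i)^{-\alpha}$, using the identity
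$$\alpha(\alpha)_j=\frac{\delta}{j+\delta}(\alpha)_{j+1}+\frac{j}{j+\delta}(\alpha)_j(\alpha-\delta).$$
Multiplicativity gives $\gamma_{(j,1)}=\chi\gamma_{(j)}$ for $j\geq1$, with $\chi$ constant. Therefore
$$f=\sum_j\gamma_{(j)}\frac{\eta^j}{j!},\qquad f_2=\sum_j\frac{\delta\gamma_{(j+1)}+j\chi\gamma_{(j)}}{j+\delta}\,\frac{\eta^j}{j!}.$$
Substituting in (3.3) yields
$$\delta(j+c)\gamma_{(j+1)}=\big[(\delta j+C)(j+\delta)-(c-\delta)\chi j\big]\gamma_{(j)}.$$
The bracket is a quadratic polynomial in $j$ with leading coefficient $\delta$. $\square$

**Proposition 3.2.** *Let $r\ge1$, and let $a_n,b_n>\kappa$ be periodic. Suppose that $g_n\propto{}_2F_1(p_n,q_n;c_n;\cdot)$ for every $n$, with $p_n,q_n\in\mathbb C$. Then either (A) holds, or $b_n=a_{n+1}+a_{n+2}$ for all $n$.*

**Proof.** By (3.1), $p_nq_n\ne0$ and
$$M_n(m)\propto\frac{(p_n)_m(q_n)_m}{(s_n)_m(c_n)_m}.$$
When $m_r$ is large, we can also compute $M_n(m)$ from the density of $X_{n+1}$. Indeed, (2.5) with $b=b_{n+1}+m_r$ and the partition $m-m_r$ gives
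$$M_n(m)\propto\frac{\Gamma_\Omega(b_{n+1}+m)\,\Gamma_\Omega(\sigma_n-p_{n+1}-q_{n+1}+m)}{\Gamma_\Omega(\sigma_n-p_{n+1}+m)\,\Gamma_\Omega(\sigma_n-q_{n+1}+m)}.$$
Raising $m_1$ by one multiplies each expression by a rational function of $m_1$. Equating these functions gives an equality of multisets:
$$\{p_n,\ q_n,\ \sigma_n-p_{n+1},\ \sigma_n-q_{n+1}\}=\{s_n,\ c_n,\ b_{n+1},\ \sigma_n-p_{n+1}-q_{n+1}\}.$$
Summing the entries gives $p_n+q_n=c_n+b_n-a_{n+1}$ for all $n$. The last entry on the right is thus $a_{n+2}$. The last two on the left are $a_{n+2}+q_{n+1}$ and $a_{n+2}+p_{n+1}$, which differ from $a_{n+2}$. So we may take $p_n=a_{n+2}$ for all $n$, and then
$$q_n=c_n+b_n-a_{n+1}-a_{n+2},\qquad\{q_n,\ a_{n+2}+a_{n+3},\ a_{n+2}+q_{n+1}\}=\{s_n,\ c_n,\ b_{n+1}\}.\tag{3.4}$$
In particular $q_n>0$. If $q_n=b_{n+1}$ for all $n$, then (3.4) gives (A).

Call $n$ *special* if $q_n=c_n$, that is, if $b_n=a_{n+1}+a_{n+2}$. We claim that $n+1$ is special whenever
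$$b_{n+1}\in\{a_{n+2}+a_{n+3},\ a_{n+2}+q_{n+1}\}.\tag{3.5}$$
This is clear for the first alternative. The second means $c_{n+1}=a_{n+3}$. In the multiset equality (3.4) at $n+1$, the last two entries on the left exceed $a_{n+3}$. So $q_{n+1}=c_{n+1}$, as claimed.

By (3.4), condition (3.5) holds if $q_n\ne b_{n+1}$, and it also holds if $n$ is special. Hence one index with $q_n\neq b_{n+1}$ makes all later indices special. By periodicity, all indices are then special. $\square$

**Proof of Theorem 3.4.** Under (A), the $g_n$ are hypergeometric by Theorem 3.2. If $b_n=a_{n+1}+a_{n+2}$ for all $n$, Theorem 3.3 gives $g_n\propto\Delta(e-x)^{-a_{n+2}}={}_1F_0(a_{n+2};x)$.

Conversely, suppose that every $g_n$ is hypergeometric. Its coefficients then have the form
$$(s_n)_mM_n(m)=M_n(0)\prod_{i=1}^r\prod_{j=0}^{m_i-1}H_n\big(j-(i-1)\delta\big),$$
with $H_n$ rational. So these coefficients and the $M_n(m)$ are multiplicative. Let $Y$ have law proportional to $\Delta^{a_{n-1}}\mu_n$, that is, to $g_n\beta^{(1)}_{c_n,b_n}$. Then $E\Delta_m(e-Y)=M_{n-1}(m)/M_{n-1}(0)$, and Proposition 3.1 applies. It gives
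$$H_n(z)=\frac{(z+p_n)(z+q_n)}{z+c_n}$$
on $\mathbb N$, hence identically. Thus $g_n\propto{}_2F_1(p_n,q_n;c_n;\cdot)$, and Proposition 3.2 concludes the proof. $\square$

In rank one, multiplicativity carries no information and the answer is different. A hypothesis on a single tail is now enough.

**Theorem 3.5.** *Let $r=1$, and let $a_n,b_n>0$ be periodic.*

1. *The density $g_1$ is hypergeometric if and only if (A) or (B) holds.*
2. *If $X_1$ has a density proportional to $x^{\alpha-1}(1-x)^{\beta-1}{}_2F_1(p,q;c;x)$, for any real parameters with $-c\notin\mathbb N$, then (A) or (B) holds.*

Here $M_n(t)=E[X_{n+1}^{a_n}(1-X_{n+1})^t]$ is bounded and continuous for $\operatorname{Re}t\ge0$, and holomorphic in the interior. We need the following description of its poles.

**Proposition 3.3.** *In the setting of Theorem 3.5, the function*
$$\Phi_n(t)=\frac{M_n(t)}{\Gamma(t+b_{n+1})\Gamma(t+a_{n+2})}$$
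*extends to an entire function, and $\Phi_n(-a_{n+2})\ne0$. Suppose further that*
$$\Phi_n(t)=\frac{U(t)}{\Gamma(t+u)\Gamma(t+v)}\tag{3.6}$$
*for some $u,v\in\mathbb C$ and a polynomial $U$ of degree $\ell$. Then*
$$\ell=u+v-\sigma_n-a_{n+2},\tag{3.7}$$
*and there is a polynomial $\widetilde U$ of degree at most $\ell$ such that*
$$M_{n+1}(t)=\frac{\Gamma(t+\sigma_n-u)\,\Gamma(t+\sigma_n-v)}{\Gamma(t+s_{n+1})\,\Gamma(t+c_{n+1})}\,\widetilde U(t).\tag{3.8}$$

**Proof.** We have $M_n(t)\propto\int_0^1y^{c_{n+1}-1}(1-y)^{b_{n+1}+t-1}g_{n+1}(y)\,dy$. The function $g_{n+1}$ is analytic at $0$ with $g_{n+1}(0)>0$. Watson's lemma therefore gives a complete expansion
$$M_n(t)\sim t^{-c_{n+1}}(C_0+C_1t^{-1}+\cdots),\qquad C_0>0,\quad t\to+\infty.\tag{3.9}$$
Termwise integration gives
$$\frac{M_n(t)}{\Gamma(t+b_{n+1})}\propto\sum_{j\ge0}\frac{\Gamma(j+s_{n+1})\Gamma(j+c_{n+1})M_{n+1}(j)}{j!\ \Gamma(t+\sigma_n+j)}.\tag{3.10}$$
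By (3.9) and Stirling's series, the general term has a complete expansion in the powers $j^{-1-t-a_{n+2}-i}$, $i\in\mathbb N$, locally uniformly in $t\in\mathbb C$. Its coefficients are polynomials in $t$, and the first is a positive constant. Subtracting the corresponding zeta series continues (3.10) meromorphically to $\mathbb C$. The poles are simple and lie in $-a_{n+2}-\mathbb N$, and $-a_{n+2}$ is a pole. This proves the first assertion.

Assume (3.6). Comparison with (3.9) gives (3.7). The remaining step inverts a summation of Karlsson–Minton type [9]. Put $p=\sigma_n-u$ and $q=\sigma_n-v$, and write $U(t)=\sum_{i=0}^\ell\lambda_i(t+a_{n+2})_{\ell-i}$. For large $t$, Gauss's summation theorem gives
$$\frac{\Gamma(t+a_{n+2}+\ell-i)}{\Gamma(t+u)\Gamma(t+v)}=\sum_{j\ge i}\frac{(p+i)_{j-i}(q+i)_{j-i}}{(j-i)!\ \Gamma(t+\sigma_n+j)}.$$
Multiplying by $\lambda_i$ and summing over $i$ produces a second expansion of the left side of (3.10).

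Absolutely convergent expansions in the functions $1/\Gamma(t+\sigma_n+j)$ are unique. To see this, multiply the difference of two of them by $\Gamma(t+\sigma_n+j_0)$, where $j_0$ is the first index at which they differ, and let $t\to\infty$. Hence, for large integers $j$,
$$\Gamma(j+s_{n+1})\Gamma(j+c_{n+1})M_{n+1}(j)\propto\Gamma(j+p)\Gamma(j+q)\sum_{i=0}^\ell\lambda_i\frac{j(j-1)\cdots(j-i+1)}{\Gamma(p+i)\Gamma(q+i)}.$$
This is (3.8) at all large integers. Both sides of (3.8) are holomorphic and polynomially bounded in a right half-plane, so they agree identically by Carlson's theorem. $\square$

**Proof of Theorem 3.5.** We begin with two observations.

(a) *Suppose that the ratio of consecutive Taylor coefficients of $g_n$ is a rational function of the index, for large indices. Then $g_n$ is hypergeometric and $M_n(t)\propto\prod_{i=1}^k\Gamma(t+\alpha_i)/\Gamma(t+\beta_i)$.*

Indeed, Carlson's theorem shows that $M_n(t+1)/M_n(t)$ is rational. It is positive and finite on $[0,\infty)$, and it tends to $1$ by (3.9). So it equals $\prod_i(t+\alpha_i)/(t+\beta_i)$, with no $\alpha_i$ or $\beta_i$ in $(-\infty,0]$. The quotient of $M_n$ by the gamma product is $1$-periodic and asymptotic to a multiple of a power of $t$. It is therefore constant.

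(b) *Suppose that a nonzero polynomial times $\prod_{i=1}^k\Gamma(t+\alpha_i)/\prod_{j=1}^{k+2}\Gamma(t+\beta_j)$ is entire. Then it has the form (3.6), where $u,v$ are two entries of the list $(\beta_j)$.*

By absorbing linear factors into the gamma functions, we may assume that the polynomial vanishes at no $-\alpha_i$. Order the $\alpha_i$ increasingly within each class modulo $\mathbb Z$. If $\alpha$ is the $l$-th of its class, the numerator has a pole of order at least $l$ at $-\alpha$. So at least $l$ of the $\beta_j$ lie in $\alpha-\mathbb N$. We can therefore pair the $\alpha_i$ with distinct entries $\beta_j$ so that each quotient $\Gamma(t+\alpha_i)/\Gamma(t+\beta_j)$ is a polynomial.

*Proof of 1.* Condition (A) is sufficient by Theorem 3.2. Under (B), Theorem 3.3 shows that $g_1$ is a polynomial times a power of $1-x$, so (a) applies.

Conversely, let $g_1$ be hypergeometric. By (a) and (b), $\Phi_1$ has the form (3.6). Apply (3.8) and (b) repeatedly, and use periodicity. We find that every $\Phi_n$ has the form (3.6), with $u,v$ two entries of the list $(s_n,c_n,b_{n+1},a_{n+2})$. The last entry is excluded because $\Phi_n(-a_{n+2})\neq0$. Two cases remain.

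*Case 1: for every $n$ one can take $\{u,v\}=\{s_n,c_n\}$.* By (3.7), the degrees are
$$\ell_n=a_{n-1}+a_n+b_n-a_{n+1}-a_{n+2}-b_{n+1}.$$
They are nonnegative and sum to zero over a period, so they all vanish. Hence $g_n\propto{}_2F_1(a_{n+2},b_{n+1};c_n;\cdot)$ for all $n$, and Proposition 3.2 applies.

*Case 2: for some $n$ one can take $u=b_{n+1}$.* Then $\sigma_n-u=c_{n+1}$, and (3.8) becomes
$$M_{n+1}(t)=\frac{\Gamma(t+q)\,\widetilde U(t)}{\Gamma(t+s_{n+1})},\qquad\deg\widetilde U\le\ell.$$
After absorbing linear factors, we may assume $\widetilde U(-q)\ne0$. We also have
$$M_{n+1}(t)=\Phi_{n+1}(t)\,\Gamma(t+b_{n+2})\,\Gamma(t+a_{n+3}).$$
The second formula shows that $-a_{n+3}$ is a pole, and the first shows that it is simple. Thus $a_{n+3}$ lies in $q+\mathbb N$, but neither in $b_{n+2}+\mathbb N$ nor in $s_{n+1}+\mathbb N$. Consequently $q$ lies in neither of these last two sets. The first formula now shows that $-q$ is a pole, and the second forces $q\in a_{n+3}+\mathbb N$. Hence $q=a_{n+3}$.

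So the hypothesis of Case 2 holds at $n+1$, with $u=b_{n+2}$ and $v=s_{n+1}$. The new degree is at most $\ell$, and by (3.7) it equals $b_{n+1}-a_{n+2}-a_{n+3}$. By induction, the numbers $b_k-a_{k+1}-a_{k+2}$, $k>n$, form a nonincreasing sequence in $\mathbb N$. This sequence is periodic, hence constant, which is (B).

*Proof of 2.* Letting $x\to0$ gives $\alpha=a_1$. With $\beta'=\beta+c-p-q$, Euler's transformation gives
$$g_1\propto(1-x)^{\beta-b_1}{}_2F_1(p,q;c;x)=(1-x)^{\beta'-b_1}{}_2F_1(c-p,c-q;c;x).$$
If one of these series terminates, then $g_1$ is a polynomial times a power of $1-x$.

Otherwise we use the connection formulas at $x=1$ [1, 15.3.6 and 15.3.10–15.3.12]. When $\beta-\beta'\notin\mathbb Z$, both connection coefficients are nonzero, so $M_0$ has poles at $-\beta$ and $-\beta'$. When $\beta-\beta'\in\mathbb Z$, the logarithmic term is present, so $M_0$ has a double pole at $-\max(\beta,\beta')$. Since $\Phi_0$ is entire, in either situation $\beta$ or $\beta'$ belongs to $b_1+\mathbb N$. Thus $g_1$ is a polynomial times a Gauss series.

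In all cases $g_1$ is hypergeometric by (a), and part 1 applies. $\square$

**Corollary 3.1.** *Let the $W_n$ alternate between $\beta^{(2)}_{b,a}$ and $\beta^{(2)}_{b',a'}$, where $a,a',b,b'>\kappa$. On every irreducible symmetric cone, $g_1$ and $g_2$ are both hypergeometric if and only if $b=b'$.*

**Proof.** In period two, each of (A) and (B) implies $b=b'$, and $b=b'$ implies (A). The assertion follows from Theorems 3.2, 3.4 and 3.5. $\square$
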